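\documentclass[reqno]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pb}[1]{(\mathbf{P}^\sigma_{#1})}

\begin{document}

\title[Divergence-free sparse controls for the VCHE]{Sparsity and its failure for divergence-free optimal controls of the periodic three-dimensional viscous Camassa--Holm equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

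\begin{abstract}
We study velocity tracking for the viscous Camassa--Holm equations on the three-dimensional torus, with three standard sparsity-promoting terms and with controls that are required to be divergence-free. The directional term, designed to localize the control in space, can then fail completely: for an open set of targets, the optimal control acts at every point with almost the same strength, for every sparsity parameter at which it is nonzero. For the $L^1$ term and a generic target, on the contrary, optimal controls that tend to zero concentrate at one instant on a set of Hausdorff dimension one. For a dense set of targets this set is a single closed curve. A partial result is obtained for the remaining term.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega=\R^3/(2\pi\mathbb Z)^3$ and $Q=\Omega\times(0,T)$. Given a divergence-free target $y_d\in L^2(Q)^3$ and numbers $\gamma>0$, $\kappa\ge0$, we minimize
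\[
\frac12\iint_Q|y-y_d|^2\,dxdt+\frac\gamma2\iint_Q|u|^2\,dxdt+\kappa j_k(u),
\]
where $|\cdot|$ is the Euclidean norm and $j_k$ is one of
\begin{gather*}
j_1(u)=\iint_Q|u|\,dxdt,\qquad
j_2(u)=\Big[\int_0^T\Big(\int_\Omega|u|\,dx\Big)^2dt\Big]^{1/2},\\
j_3(u)=\int_\Omega\Big(\int_0^T|u|^2\,dt\Big)^{1/2}dx .
\end{gather*}
The state $y$ solves the viscous Camassa--Holm equations (VCHE)
\begin{equation}\label{state}
\begin{cases}
(\partial_t-\nu\Delta)(y-\alpha^2\Delta y)+\nabla p=y\times\curl(y-\alpha^2\Delta y)+u,\\
\dv y=0,\qquad y(0)=y_0,
\end{cases}
\end{equation}
with $\alpha,\nu>0$ and a divergence-free $y_0\in H^2(\Omega)^3$. For $a_i<0<b_i$ we put
\[
U_{a,b}=\{u\in L^2(Q)^3: a_i\le u_i\le b_i,\ i=1,2,3\},\qquad
U^\sigma_{a,b}=\{u\in U_{a,b}:\dv u=0\}.
\]
The problems posed on $U_{a,b}$ are called $(\mathbf P_k)$, and those posed on $U^\sigma_{a,b}$ are called $\Pb{k}$.

The VCHE regularize the Navier--Stokes equations; their periodic theory is due to Foias, Holm and Titi \cite{FHT}. The term $j_1$ was studied by Stadler \cite{St}, the directional term $j_3$ was introduced in \cite{HSW} in order to place actuators, and the three terms are compared in \cite{CHW}. Giang \cite{G} recently treated $(\mathbf P_1)$--$(\mathbf P_3)$ for the VCHE in a bounded domain, including their dependence on $\kappa$. In all these control problems sparsity comes from a pointwise rule: the control vanishes where the adjoint state is small. One therefore expects to shrink the support by raising $\kappa$ toward the value at which the control disappears.

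The corollaries in \cite[Section 4]{G} assert both this rule and that the optimal control lies in a space of divergence-free fields. The second property is desirable, because the gradient part of a force is absorbed by the pressure. It is not automatic, however (see Remark \ref{rem:free}), and imposing it destroys the pointwise rule. This leads to our question: \emph{if the control is required to be divergence-free, which of the three terms still produce sparsity?}

The answer reverses the usual roles of $j_1$ and $j_3$. The following statements hold for all $\alpha,\nu,\gamma,T,y_0,a,b$ as above.
\begin{itemize}
\item \emph{The term $j_3$ can produce no sparsity at all} (Theorem \ref{thm:j3}). For a nonempty open set of targets near the uncontrolled state, the optimal control is unique and vanishes exactly for $\kappa\ge\kappa_3^*$. For every $\kappa<\kappa_3^*$ its strength $\|\bar u_\kappa(x,\cdot)\|_{L^2(0,T)}$ is almost constant in $x$ and comparable to $\kappa_3^*-\kappa$.
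\item \emph{The term $j_1$ generically produces sparsity in space as well as in time} (Theorem \ref{thm:gen}). For a dense $G_\delta$ set of targets, the supports of nonzero local solutions tending to zero collapse onto one instant and a set of Hausdorff dimension one, and such solutions exist. For a dense set of targets the normalized controls converge to a force directed along one smooth closed curve.
\item For $j_2$ and generic targets, the same spatial collapse occurs at a dense $G_\delta$ set of times. We do not know whether it occurs at almost every time.
\end{itemize}
Our proofs use periodicity, and we make no claim for bounded domains.

We have found no earlier study of these supports under the divergence constraint, but our tools have close relatives. At a fixed time the optimality system is a degenerate equation of congested transport type, and we follow \cite{BCS} in combining Sobolev and $L^\infty$ bounds with the DiPerna--Lions flow. Its threshold is the best ratio of circulation to length. This quantity appears as the Ma\~n\'e critical value of a magnetic Lagrangian \cite{CIPP} and in the isoflux problem of superconductivity \cite{RSS}; see \cite{KM} for a related vector-valued duality. Genericity requires a closing lemma for Ma\~n\'e sets. After the work of Figalli and Rifford \cite{FR}, closing by $C^2$-small potentials was achieved by Du, Su and Thieullen \cite{DST}. We select the closed curve by the same variational principle as they do, and both arguments gain their small factor by averaging. Their theorem does not apply here: our perturbation is a vector field, and it must be small in a norm involving four derivatives in $L^2$. We prove the version we need in Lemma \ref{lem:closing}.

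Section 2 collects the properties of the state and adjoint equations. Section 3 treats existence and the threshold value of $\kappa$, and Section 4 locates the supports for $j_1$ and $j_2$. The two main theorems are proved in Sections 5 and 6; the latter is independent of Sections 4 and 5.

\section{Preliminaries}

\subsection{Function spaces and the nonlinear term}
Let $H^s_\sigma$ be the space of divergence-free fields in $H^s(\Omega)^3$, constant fields included, and let $H=H^0_\sigma$. The orthogonal complement of $H$ in $L^2(\Omega)^3$ is $\{\nabla q:q\in H^1(\Omega)\}$, and $\PP$ denotes the projection onto $H$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)^3$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and scalar product of $L^2(Q)^3$. Set
\begin{gather*}
\HH=L^2(0,T;H),\qquad W=L^2(0,T;H^3_\sigma)\cap H^1(0,T;H^1_\sigma),\\
X=\{f\in L^2(0,T;H^4_\sigma)\cap H^1(0,T;H^2_\sigma):f(T)=0\}.
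\end{gather*}
Then $W\hookrightarrow C([0,T];H^2_\sigma)$, the embedding $W\hookrightarrow L^2(0,T;H^2_\sigma)$ is compact, and
\[
X\hookrightarrow C([0,T];H^3_\sigma)\hookrightarrow C([0,T];C^1(\Omega)^3).
\]
Each $j_k$ is a norm with $j_k(u)\le C\|u\|$.

Put $M=I-\alpha^2\Delta$ and $B(y,z)=-M^{-1}\PP(y\times\curl Mz)$. Multiplication by an $H^2$ function is bounded on $H^1$, so duality gives the first of the relations
\begin{equation}\label{B}
\|B(y,z)\|_{H^1}\le C\|y\|_{H^2}\|z\|_{H^2},\qquad \int_\Omega B(y,y)\cdot My\,dx=0 .
\end{equation}

\subsection{The control-to-state mapping}
The next lemma is standard (cf.\ \cite{FHT,G}). We recall the estimates because we do not impose zero mean.

\begin{lemma}\label{lem:S}
For $u\in\HH$, \eqref{state} has a unique solution $S(u)\in W$. The map $S:\HH\to W$ is smooth, and $S,S'$ are bounded on bounded sets. If $u_n\rightharpoonup u$, then $S(u_n)\to S(u)$ in $\HH$.
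\end{lemma}

\begin{proof}
The equation reads $\partial_ty-\nu\Delta y+B(y,y)=M^{-1}u$. Testing with $My$ bounds $y$ in $L^2(0,T;H^2_\sigma)$. The $H^2$ scalar product with $y$ and \eqref{B} give
\[
\frac{d}{dt}\|y\|_{H^2}^2+\nu\|y\|_{H^3}^2\le C(1+\|y\|^2_{H^2})\|y\|_{H^2}^2+C\|u\|_2^2 .
\]
Gronwall's lemma and Galerkin's method yield a solution with a bound in $W$. The same estimate for differences and for the linearized equation gives uniqueness and the bound on $S'$, and allows the use of the implicit function theorem. The last assertion follows from the compact embedding of $W$, \eqref{B} and uniqueness.
\end{proof}

From now on $S'(u)$ is regarded as a compact operator in $\HH$.

\begin{lemma}\label{lem:adj}
The adjoint $S'(u)^*$ is an isomorphism from $\HH$ onto $X$. The map $u\mapsto S'(u)^*\in\mathcal L(\HH,X)$ is bounded and Lipschitz on bounded sets.
\end{lemma}

\begin{proof}
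For $y=S(u)$ and $h\in\HH$, consider
\begin{gather*}
-\partial_t\lambda-\nu\Delta\lambda+R(y,\lambda)=M^{-1}h,\qquad \lambda(T)=0,\\
R(y,\lambda)=\curl(y\times\lambda)+M^{-1}\PP(\lambda\times\curl My).
\end{gather*}
Since $H^3$ is an algebra, $\|R(y,\lambda)\|_{H^2}\le C\|y\|_{H^3}\|\lambda\|_{H^3}$. Hence
\[
-\frac d{dt}\|\lambda\|_{H^3}^2+\nu\|\lambda\|_{H^4}^2\le C(1+\|y\|_{H^3}^2)\|\lambda\|_{H^3}^2+C\|h\|_2^2,
\]
and there is a unique solution $\lambda\in X$, with $\|\lambda\|_X\le C\|h\|$. Testing the linearized equation with $M\lambda$ shows that $\lambda=S'(u)^*h$. Conversely, every $\lambda\in X$ defines some $h\in\HH$ through the equation. The Lipschitz bound follows by subtracting two such equations, since $R:W\times X\to L^2(0,T;H^2_\sigma)$ is bilinear and bounded.
\end{proof}

We use the notation
\[
\JJ(u)=\tfrac12\|S(u)-y_d\|^2+\tfrac\gamma2\|u\|^2,\quad f_u=S'(u)^*(y_d-S(u)),\quad g=y_d-S(0).
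\]
Thus $-f_u$ is the adjoint state and $\JJ'(u)=\gamma u-f_u$. By Lemma \ref{lem:adj},
\begin{equation}\label{homeo}
y_d\mapsto f_0=S'(0)^*g\ \text{ is an affine homeomorphism of $\HH$ onto $X$.}
\end{equation}
For $\|u\|,\|v\|\le1$ the two lemmas give, with $C$ independent of $y_d$,
\begin{gather}
\|S(v)-S(u)-S'(u)(v-u)\|\le C\|v-u\|^2,\label{taylor}\\
\|f_u-f_0\|_X\le C\big(\|g\|\|u\|+\|S(u)-S(0)\|\big)\le C(1+\|g\|)\|u\|.\label{flip}
\end{gather}
We exclude the trivial case $g=0$ throughout.

\section{Existence of optimal solutions and the threshold}

By Lemma \ref{lem:S} and the direct method, $\JJ+\kappa j_k$ attains its minimum on every nonempty closed convex subset of $U^\sigma_{a,b}$. For $f\in X$ define
\[
E_{f,\kappa}(v)=\tfrac\gamma2\|v\|^2+\kappa j_k(v)-(f,v),\qquad
c_k(f)=\sup\{(f,v):v\in\HH,\ j_k(v)\le1\}.
\]
The function $c_k$ is a continuous norm on $X$. We put $\kappa_k^*=c_k(f_0)>0$. Since $j_k$ is convex, a local solution $u$ of $\Pb{k}$ in the $L^2$ sense satisfies
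\begin{equation}\label{VI}
(\gamma u-f_u,v-u)+\kappa\big(j_k(v)-j_k(u)\big)\ge0\qquad\forall v\in U^\sigma_{a,b}.
\end{equation}
Equivalently, $u$ is the unique minimizer of $E_{f_u,\kappa}$ on $U^\sigma_{a,b}$.

\begin{definition}
A control $u\in U^\sigma_{a,b}$ satisfying \eqref{VI} is \emph{stationary}. A \emph{vanishing sequence} for $\Pb{k}$ is a sequence of nonzero controls $u_n$, stationary for some parameters $\kappa_n\ge0$, such that $\|u_n\|\to0$.
\end{definition}

\begin{lemma}\label{lem:thr}
The zero control is stationary if and only if $\kappa\ge\kappa_k^*$. For a vanishing sequence, $\kappa_n\to\kappa_k^*$. Moreover, the minimizer $v_n$ of $E_{f_{u_n},\kappa_n}$ on all of $\HH$ is nonzero, and $\|v_n\|\to0$.
\end{lemma}

\begin{proof}
Bounded fields are dense in $\HH$, and small multiples of them are admissible. This gives the first claim. From $E_{f_{u_n},\kappa_n}(u_n)\le0$ we get
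\begin{equation}\label{gain}
\kappa_nj_k(u_n)<(f_{u_n},u_n),
\end{equation}
so $\kappa_n<c_k(f_{u_n})\to\kappa_k^*$ and $v_n\neq0$. Passing to the limit in \eqref{VI} shows that zero is stationary for every limit point of $(\kappa_n)$. Hence $\kappa_n\to\kappa_k^*$. Finally,
\[
\gamma\|v_n\|^2=(f_{u_n},v_n)-\kappa_nj_k(v_n)\le C\big(c_k(f_{u_n})-\kappa_n\big)\|v_n\|.\qedhere
\]
\end{proof}

For small $g$, the global solutions form vanishing sequences as $\kappa\uparrow\kappa_k^*$.

\begin{theorem}\label{thm:small}
There is $\varepsilon_0>0$ such that, if $\|g\|<\varepsilon_0$, each $\Pb{k}$ has a unique global solution $\bar u_\kappa$ for every $\kappa\geq0$. It satisfies $\|\bar u_\kappa-\bar u_{\kappa'}\|\le C|\kappa-\kappa'|$, and $\bar u_\kappa=0$ if and only if $\kappa\ge\kappa_k^*$.
\end{theorem}

\begin{proof}
Comparison with zero puts all global solutions in the ball $\|u\|\le\|g\|/\sqrt\gamma$. For $u,v$ in this ball,
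\[
f_v-f_u=S'(u)^*(S(u)-S(v))+(S'(v)^*-S'(u)^*)(y_d-S(v)),
\]
so $(f_v-f_u,u-v)\ge-C\|g\|\|u-v\|^2$ by \eqref{taylor}. Let $u,v$ be stationary for $\kappa,\kappa'$, and let $\varepsilon_0$ be small. Adding the two inequalities \eqref{VI} gives
\[
\tfrac\gamma2\|u-v\|^2\le|\kappa-\kappa'|\,j_k(u-v).
\]
All the claims follow from this and Lemma \ref{lem:thr}.
\end{proof}

\section{First-order conditions and the location of the support}

\subsection{Extremal curves}
For $f\in C^1(\Omega)^3$ set
\begin{equation}\label{c}
c(f)=\sup\Big\{\int_\Omega f\cdot w\,dx:w\in H,\ \|w\|_1\le1\Big\}=\min_{q\in W^{1,\infty}(\Omega)}\|f-\nabla q\|_\infty .
\end{equation}
The equality is the Hahn--Banach theorem for $H\subset L^1(\Omega)^3$. A minimizer $q$ is called a \emph{critical potential}. The function $c$ is a seminorm that vanishes exactly on gradients. Testing with controls concentrated near one time gives
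\[
c_1(f)=\max_{0\le t\le T}c(f(t))\qquad(f\in X).
\]

For a Lipschitz arc $\sigma$, let $\ell(\sigma)$ be its length, $\int_\sigma f$ the line integral of $f$, and $[q]_\sigma$ the increment of $q$ between its endpoints. Mollifying a critical potential shows that the \emph{defect} of $\sigma$ is nonnegative:
\begin{equation}\label{defect}
c(f)\ell(\sigma)-\int_\sigma f+[q]_\sigma\ge0 .
\end{equation}
The defect is additive under concatenation.

\begin{definition}
Let $c(f)>0$. A unit-speed curve $\sigma:\R\to\Omega$ is an \emph{extremal} of $f$ if, for some critical potential $q$, all its arcs have zero defect. The union of the images of all extremals is denoted by $\NN(f)$. For $f\in X\setminus\{0\}$ we put
\[
\KK(f)=\{(x,t):c(f(t))=c_1(f),\ x\in\NN(f(t))\}.
\]
\end{definition}

In the language of Aubry--Mather theory, $c(f)^2/2$ and $\NN(f)$ are the critical value and the projected Ma\~n\'e set of the Lagrangian $\frac12|v|^2-f(x)\cdot v$. We derive the few classical facts that we need.

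Each arc of an extremal minimizes $c(f)\ell-\int f$ among arcs with the same endpoints. Hence extremals are $C^2$ and solve
\begin{equation}\label{ode}
c(f)\,\sigma''=\curl f(\sigma)\times\sigma' .
\end{equation}
If two extremals with the same potential meet, switching from one to the other gives another extremal. Consequently,
\begin{equation}\label{nocross}
\text{extremals with the same potential have equal velocities where they meet.}
\end{equation}

\begin{lemma}\label{lem:comp}
Let $f_n\to f$ uniformly, $c(f)>0$, and $\limsup\|f_n-\nabla q_n\|_\infty\le c(f)$. Let $\sigma_n:\R\to\Omega$ have unit speed and satisfy
\[
\liminf_{n\to\infty}\Big(\int_{\sigma_n|_I}f_n-[q_n]_{\sigma_n|_I}\Big)\ge c(f)|I|
\]
for every compact interval $I$. Along a subsequence, $q_n-q_n(0)$ converges uniformly to a critical potential $q$ of $f$, and $\sigma_n$ converges locally uniformly to an extremal with potential $q$.
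\end{lemma}

\begin{proof}
The Arzel\`a--Ascoli theorem gives limits $q,\sigma$ with $\|f-\nabla q\|_\infty\le c(f)$ and $|\sigma'|\le1$. Since $\sigma_n'\to\sigma'$ weakly-$*$, we have $\int_{\sigma|_I}f-[q]_{\sigma|_I}\ge c(f)|I|$. By \eqref{defect}, $\sigma$ has unit speed and zero defect.
\end{proof}

In particular, $\NN(f)$ and $\KK(f)$ are compact and depend upper semicontinuously on $f$.

\subsection{The problem at a fixed time}
For $f\in C^1(\Omega)^3$ and $\theta\ge0$, let $w(f,\theta)$ be the minimizer on $H$ of
\[
\frac\gamma2\|w\|_2^2+\theta\|w\|_1-\int_\Omega f\cdot w\,dx .
\]
It is nonzero exactly when $\theta<c(f)$. By subdifferential calculus, there are $q\in H^1(\Omega)$ and $\zeta$ with
\begin{equation}\label{slice}
f-\nabla q=\gamma w+\theta\zeta,\qquad|\zeta|\le1,\qquad\zeta\cdot w=|w| .
\end{equation}
The potential $q$ is the multiplier of the divergence constraint. It makes the condition for $w(x)=0$ nonlocal.

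\begin{lemma}\label{lem:inf}
Let $w=w(f,\theta)$ and $\beta=\|Df-Df^{\top}\|_\infty$. With an absolute constant $C$,
\[
\|w\|_\infty\le C\big(\|w\|_2+(\beta/\gamma)^{3/5}\|w\|_2^{2/5}\big).
\]
\end{lemma}

\begin{proof}
Replace $|w|$ by $(\epsilon^2+|w|^2)^{1/2}$ in the $L^1$ term. By strong convexity the new minimizers converge in $L^2$ as $\epsilon\to0$, so it suffices to prove the bound for them. They depend on $f$ in a Lipschitz way in $L^2$, and this dependence commutes with translations. Hence $w\in H^1$. With $m=|w|$, the optimality condition is
\[
F:=\mu(m)w=f-\nabla q,\qquad\mu(m)=\gamma+\theta(\epsilon^2+m^2)^{-1/2}.
\]
Thus $F\in H^1$ and $|DF-DF^\top|\le\beta$. Summing over repeated indices, we have $\partial_iw\cdot\partial_iF\ge\gamma|\nabla w|^2$ by convexity. Therefore
\[
\partial_iw_j\,\partial_jF_i\ge\gamma|\nabla w|^2-\beta|\nabla w|\ge-\frac{\beta^2}{4\gamma}.
\]
Next, $\mu'\le0$, $(m\mu)'\ge\gamma$, and $(F\cdot\nabla)F$ differs from $|F|\nabla|F|$ by at most $\beta|F|$. It follows that
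\begin{align*}
\big((F\cdot\nabla)w\big)\cdot\nabla m
&=\mu^{-1}\big((F\cdot\nabla)F\big)\cdot\nabla m-\mu'\mu^{-2}(F\cdot\nabla m)^2\\
&\ge m\big(\gamma|\nabla m|^2-\beta|\nabla m|\big)\ge m\Big(\frac\gamma2|\nabla m|^2-\frac{\beta^2}{2\gamma}\Big).
\end{align*}
Let $0<h<l\le2h$, $\Phi=\min\{(m-h)_+,l-h\}$ and $A(h)=|\{m>h\}|$. Since $\dv w=0$ and $\Phi F\in H^1$, we have $\int_\Omega\partial_iw_j\,\partial_j(\Phi F_i)\,dx=0$. The two inequalities above then give
\[
\int_\Omega|\nabla\Phi|^2dx\le3(\beta/\gamma)^2A(h).
\]
If $A(h)\le|\Omega|/2$, the Sobolev--Poincar\'e inequality yields
\[
A(l)\le C(\beta/\gamma)^6(l-h)^{-6}A(h)^3 .
\]
Iteration on the levels $h(2-2^{-i})$ shows that $A(2h)=0$, provided that also $(\beta/\gamma)^3A(h)\le c_0h^3$ for a small absolute constant $c_0$. Since $A(h)\le\|w\|_2^2/h^2$, the bound follows.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $f_n\to f$ in $C^1$ and $c(f)>0$. Suppose that $w_n=w(f_n,\theta_n)\ne0$ and $\|w_n\|_2\to0$. Then every limit point of a sequence $x_n\in\supp w_n$ lies in $\NN(f)$. In particular, $\NN(f)\neq\emptyset$.
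\end{lemma}

\begin{proof}
By Lemma \ref{lem:inf}, $\|w_n\|_\infty\to0$. With $q_n$ from \eqref{slice},
\[
\theta_n<c(f_n)\le\|f_n-\nabla q_n\|_\infty\le\theta_n+\gamma\|w_n\|_\infty ,
\]
so all these quantities tend to $c(f)$.

A bounded divergence-free $H^1$ field on $\Omega$ generates a measure-preserving flow, almost all of whose trajectories are integral curves \cite{DL}. This applies to $w_n$, which is in $H^1$ by the translation argument above. By Poincar\'e recurrence, the trajectory of almost every point of $\{w_n\ne0\}$ has infinite length in both directions. The chain rule for $q_n$ holds along almost every trajectory, as one sees by mollifying $q_n$ and using preservation of measure. Moreover, $(f_n-\nabla q_n)\cdot w_n\ge\theta_n|w_n|$ almost everywhere.

Parametrizing a suitable trajectory by arclength, we thus obtain a curve $\sigma_n:\R\to\Omega$ with $\dist(\sigma_n(0),x_n)<1/n$ and
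\[
\int_{\sigma_n|_I}f_n-[q_n]_{\sigma_n|_I}\ge\theta_n|I|\qquad\text{for all }I .
\]
Lemma \ref{lem:comp} gives the first claim. For the second, take $f_n=f$ and $\theta_n\uparrow c(f)$, and use $\gamma\|w_n\|_2^2\le(c(f)-\theta_n)\|w_n\|_1$.
\end{proof}

\subsection{The support of small stationary controls}

\begin{theorem}\label{thm:loc}
Let $k\in\{1,2\}$ and let $(u_n)$ be a vanishing sequence for $\Pb{k}$. Then $\|u_n\|_{L^\infty(Q)}\to0$, and $u_n\in C([0,T];H)$ for large $n$. Let $(x,t)$ be a limit point of a sequence $(x_n,t_n)\in\supp u_n$.
\begin{enumerate}
\item If $k=1$, then $(x,t)\in\KK(f_0)$.
\item If $k=2$ and $f_0(t)\ne0$, then $x\in\NN(f_0(t))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $f_n=f_{u_n}$, so that $f_n\to f_0$ in $X$, and let $v_n$ be as in Lemma \ref{lem:thr}. We claim that $v_n\in C([0,T];H)$ and that, for suitable $\theta_n(t)\ge0$,
\begin{equation}\label{claim}
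v_n(t)=w(f_n(t),\theta_n(t))\ \text{ for all }t,\qquad\sup_t\|v_n(t)\|_2\to0 .
\end{equation}

\textbf{Case 1}: $k=1$. The minimization decouples in time, with $\theta_n(t)=\kappa_n$, and
$\gamma\|v_n(t)\|_2^2\le(c_1(f_n)-\kappa_n)\|v_n(t)\|_1$.

\textbf{Case 2}: $k=2$. Put $J_n=j_2(v_n)>0$. We have $j_2(v)\le j_2(v)^2/(2J_n)+J_n/2$, with equality at $v_n$. Hence $v_n(t)$ minimizes
\[
\frac\gamma2\|w\|_2^2+\frac{\kappa_n}{2J_n}\|w\|_1^2-\int_\Omega f_n(t)\cdot w\,dx
\]
on $H$, and this minimizer is continuous in $t$. Its optimality condition is \eqref{slice} with $\theta_n(t)=\kappa_n\|v_n(t)\|_1/J_n$. If $v_n(t)\ne0$, then $\theta_n(t)<c(f_n(t))\le C$. Therefore $\gamma\|v_n(t)\|_2^2\le C\|v_n(t)\|_1\le CJ_n/\kappa_n\to0$.

This proves \eqref{claim}. By Lemma \ref{lem:inf}, $v_n\to0$ in $L^\infty(Q)^3$. For large $n$ the control $v_n$ is therefore admissible, and $u_n=v_n$. After moving $(x_n,t_n)$ by less than $1/n$, we may assume $x_n\in\supp u_n(t_n)$. If $k=1$, then $c(f_n(t_n))>\kappa_n$, and so $c(f_0(t))=\kappa_1^*$. In both cases Lemma \ref{lem:loc} applies to $f_n(t_n)\to f_0(t)$.
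\end{proof}

\section{Generic sparsity for $j_1$ and $j_2$}

Theorem \ref{thm:loc} alone does not give sparsity, since $\NN(f)$ may be all of $\Omega$. Some restriction on the target is in fact necessary. If $y_0=0$ and $y_d$ is small and independent of $x$, the unique optimal control is independent of $x$ too.

\begin{theorem}\label{thm:gen}
There is a dense $G_\delta$ set $\mathcal G\subset\HH$, independent of $\gamma,a,b$, such that the following holds for $y_d\in\mathcal G$.
\begin{enumerate}
\item There are $t_*\in[0,T)$ and a compact set $\Lambda\subset\Omega$ of Hausdorff dimension one such that, for every vanishing sequence of $\Pb{1}$, each neighborhood of $\Lambda\times\{t_*\}$ contains $\supp u_n$ for large $n$. For all $\kappa<\kappa_1^*$ close to $\kappa_1^*$, $\Pb{1}$ has a nonzero local solution of norm $O(\kappa_1^*-\kappa)$.
\item For $t$ in a dense $G_\delta$ subset of $[0,T]$, the set $\NN(f_0(t))$ has Hausdorff dimension one and, for every vanishing sequence of $\Pb{2}$, each of its neighborhoods contains $\supp u_n(t)$ for large $n$.
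\end{enumerate}
Moreover, for a dense set of targets, assertion {\rm(1)} holds with $\Lambda$ a smooth oriented simple closed curve $\Gamma$, and every vanishing sequence of $\Pb{1}$ satisfies
\begin{equation}\label{loop}
\frac{(u_n,\varphi)}{j_1(u_n)}\longrightarrow\frac1{\ell(\Gamma)}\int_\Gamma\varphi(\cdot,t_*)\qquad\forall\varphi\in C(\overline Q)^3 .
\end{equation}
\end{theorem}

The main ingredient is a closing lemma. The quantity in \eqref{cost} is what it costs, in the squared norm of $X$, to switch $\phi$ on and off within a time of order $\tau$.

\begin{lemma}\label{lem:closing}
Let $f\in C^\infty(\Omega)^3$, $c(f)>0$ and $\varepsilon>0$. There are $\phi\in C^\infty(\Omega)^3$ and $\tau\in(0,\varepsilon)$ such that
\begin{equation}\label{cost}
\tau\|\phi\|_{H^4}^2+\tau^{-1}\|\phi\|_{H^2}^2<\varepsilon,
\end{equation}
$c(f+\phi)>c(f)$, and $\NN(f+\phi)$ is a smooth simple closed curve.
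\end{lemma}

\begin{proof}
Write $c=c(f)$, fix a critical potential $q$, and put
\[
\Ac_\eta(\sigma)=(c+\eta)\ell(\sigma)-\int_\sigma f .
\]
By \eqref{defect}, $\Ac_0$ is nonnegative on closed curves and bounded below on all arcs.

\textbf{Step 1}: \emph{The case of a closed extremal.} Suppose that $\Ac_0$ vanishes on a closed curve of positive length. Its periodic extension is an extremal. By \eqref{nocross} and uniqueness for \eqref{ode}, it covers a smooth simple closed curve $\Gamma$. Choose a smooth field $\psi$ with $\psi=\Gamma'$ on $\Gamma$ and $|\psi|<1$ elsewhere, and put $\phi=\epsilon\psi$ with $\epsilon>0$. Then $c(f+\phi)=c+\epsilon$: the potential $q$ gives the upper bound and $\Gamma$ the lower bound.

Let $\sigma$ be an extremal of $f+\phi$, with potential $\tilde q$. By \eqref{defect} for $f$,
\[
\epsilon\int_I\big(1-|\psi(\sigma)|\big)\,ds\le[q-\tilde q]_{\sigma|_I}\qquad\text{for all }I .
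\]
The right side is bounded, so $\sigma$ accumulates at $\Gamma$ in both directions. The arcs of $\Gamma$ have zero defect for $f+\phi$ with both $q$ and $\tilde q$, so $q-\tilde q$ is constant on $\Gamma$. Hence the integral over $\R$ vanishes, and $\NN(f+\phi)=\Gamma$. For any fixed $\tau$, \eqref{cost} holds when $\epsilon$ is small.

From now on we assume that $f$ has no closed extremal; all its extremals are then injective. By Step 1 it suffices to find $\phi,\tau$ satisfying \eqref{cost} such that $c(f+\phi)>c$ and $f+\phi$ has a closed extremal. Constants denoted by $C$ depend only on $f$.

\textbf{Step 2}: \emph{Selection of a long closed curve} (as in \cite{DST}). For $\eta>0$ let
\[
G=G(\eta)=\inf\{\Ac_\eta(\sigma):\sigma\text{ closed},\ \ell(\sigma)\ge1\}\ge\eta .
\]
An extremal has arcs of length at least one whose endpoints are arbitrarily close. Closing them by segments shows that $G\to0$ as $\eta\to0$.

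For each $R\geq1$, $\Ac_0$ has a positive lower bound on closed curves with length in $[1,R]$. Otherwise a uniform limit $\sigma$ of such curves, parametrized with constant speed, would satisfy $\int_\sigma f\ge c\max\{1,\ell(\sigma)\}$ and would give a closed extremal.

Take a minimizing sequence for $G$ whose lengths converge to some $L\le G/\eta$. By the previous paragraph, $L\to\infty$ as $\eta\to0$. A uniform limit $\Gamma$ of the sequence satisfies
\[
0\le\Ac_\eta(\Gamma)=G-(c+\eta)(L-\ell(\Gamma)).
\]
For small $\eta$ this forces $\ell(\Gamma)>1$, hence $\ell(\Gamma)=L$ and $\Ac_\eta(\Gamma)=G$. Parametrized by arclength on $\R/L\mathbb Z$, the curve solves $(c+\eta)\Gamma''=\curl f(\Gamma)\times\Gamma'$. Its derivatives of each order are thus bounded uniformly in $\eta$.

The total defect of $\Gamma$ is at most $G$. By Lemma \ref{lem:comp}, arbitrary shifts of $\Gamma$ subconverge in $C^1_{\rm loc}$, as $\eta\to0$, to extremals of $f$. These are injective, so there is $d_0>0$ such that, for small $\eta$,
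\begin{equation}\label{near}
\dist(\Gamma(s),\Gamma(s'))\ge d_0|s-s'|\qquad\text{if }|s-s'|\le2 .
\end{equation}

\textbf{Step 3}: \emph{Separation of the strands.} Let $\sigma$ be a unit-speed solution of $\tilde c\,\sigma''=\curl(f+\phi)(\sigma)\times\sigma'$, where $\phi$ is smooth and $0<\tilde c\le c+1$. Given $s_0$ and $z\in\R^3$ with $|z|\le1/2$, replace $\sigma(s)$ by $\sigma(s)+(1-|s-s_0|)_+z$. We call this a \emph{displacement} by $z$ at $s_0$. The new speed is at least $1/2$. The first variation of $\tilde c\,\ell-\int f$ at $\sigma$ equals that of $\int\phi$. By Taylor's formula, the displacement increases $\tilde c\,\ell-\int f$ by at most
\begin{equation}\label{surgery}
C|z|^2+|z|\int_{s_0-1}^{s_0+1}|\curl\phi(\sigma)|\,ds\le C_0|z|^2+\int_{s_0-1}^{s_0+1}|\curl\phi(\sigma)|^2ds,
\end{equation}
where $C_0$ depends only on $f$.

Let $s,s'$ have distance at least $2$ in $\R/L\mathbb Z$, and put $d=\dist(\Gamma(s),\Gamma(s'))$. If $d\le1/2$, displace $\Gamma$ at $s'$ so that it passes through $\Gamma(s)$. The result splits into two closed curves of length at least one. By \eqref{surgery} with $\phi=0$, we get $G+C_0d^2\ge2G$. Thus, for small $\eta$,
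\begin{equation}\label{far}
d^2\ge G/C_0 .
\end{equation}

\textbf{Step 4}: \emph{The perturbation.} Put $K=4C_0+4$ and $r=(G/K)^{1/2}$. Let $\rho(x)=\dist(x,\Gamma)$ and $\mathcal U=\{\rho<r\}$. By \eqref{near}, \eqref{far} and the curvature bound, $\mathcal U$ is an embedded tubular neighborhood for small $\eta$. Let $\vartheta(x)\in\R/L\mathbb Z$ be the parameter of the point of $\Gamma$ nearest to $x\in\mathcal U$. The derivatives of $\vartheta$ and $\rho^2$ of each order are bounded uniformly in $\eta$, and $\nabla\vartheta=\Gamma'(\vartheta)+O(r)$.

Fix a smooth function $\omega$ on $[0,\infty)$, supported in $[0,1/2]$, with $\omega(0)=1$ and $0\le\omega(\xi)\le(1-\xi)_+$. Define
\[
\phi=\frac GL\,\omega(\rho^2/r^2)\,\nabla\vartheta\ \text{ in }\mathcal U,\qquad\phi=0\ \text{ elsewhere}.
\]
Then
\begin{equation}\label{phi}
|D^i\phi|\le Cr^{2-i}/L\quad(0\le i\le4),\qquad|\curl\phi|\le C\rho/L .
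\end{equation}
Since $|\mathcal U|\le Cr^2L$, we have $\|\phi\|_{H^i}^2\le Cr^{6-2i}/L$. With $\tau=r^2$, the left side of \eqref{cost} is at most $C/L$. Both $\tau$ and $C/L$ tend to zero with $\eta$.

Put $\tilde c=c(f+\phi)$. Since $\int_\Gamma\phi=G$, we have $\int_\Gamma(f+\phi)=(c+\eta)L$. Therefore
\[
c+\eta\le\tilde c\le c+CG/L .
\]
Let $\sigma$ be an extremal of $f+\phi$ with potential $\tilde q$. For small $\eta$ it has two properties:
\begin{enumerate}
\item[(a)] $1/2\le(\vartheta\circ\sigma)'\le2$ whenever $\sigma\in\mathcal U$;
\item[(b)] distinct parameters at which $\sigma$ meets the same disc $\{x\in\mathcal U:\vartheta(x)=\vartheta_0\}$ differ by at least $2$.
\end{enumerate}
Indeed, the total defect of $\Gamma$ for $f+\phi$ and $\tilde q$ is $(\tilde c-c-\eta)L\le CG$. Apply Lemma \ref{lem:comp} as $\eta\to0$. Arbitrary shifts of $\sigma$ and $\Gamma$ subconverge in $C^1_{\rm loc}$ to extremals of $f$ with a common potential. By \eqref{nocross}, $|\sigma'-\Gamma'(\vartheta(\sigma))|\to0$ uniformly where $\sigma\in\mathcal U$, which gives (a). The same compactness gives \eqref{near} for $\sigma$, after decreasing $d_0$. Two parameters violating (b) would thus differ by at most $2r/d_0$. This is impossible, because $\sigma$ has bounded curvature and crosses the disc almost orthogonally.

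\textbf{Step 5}: \emph{Averaging over the discs.} Fix a small $\eta$. In this step $O(1)$ means bounded uniformly in $R>0$ and $\vartheta_0$. Write $\rho,\vartheta'$ for $\rho\circ\sigma$ and $(\vartheta\circ\sigma)'$, and set
\begin{gather*}
I_R=\{s\in[0,R]:\sigma(s)\in\mathcal U\},\qquad\Theta_R=\int_{I_R}\vartheta'\,ds,\qquad D_R=\int_{I_R}\rho^2\vartheta'\,ds,\\
B_R=\tilde cR-\int_{\sigma|_{[0,R]}}f .
\end{gather*}
Since $\sigma$ is an extremal of $f+\phi$ and $G\omega(\rho^2/r^2)\le G-K\rho^2$ in $\mathcal U$,
\begin{equation}\label{upper}
B_R=\int_{\sigma|_{[0,R]}}\phi+O(1)\le\frac GL\Theta_R-\frac KLD_R+O(1).
\end{equation}

Fix $\vartheta_0$, and let $s_1<\dots<s_n$ be the parameters in $[0,R]$ at which $\sigma$ meets the corresponding disc. Displace $\sigma$ at each $s_i$ so that it passes through $\Gamma(\vartheta_0)$. By (b) the displacements do not overlap. Between consecutive $s_i$ the new curve is closed and has length at least one, so it contributes at least $G$ to $\tilde c\,\ell-\int f$. The contributions of the end pieces are bounded below. By \eqref{surgery}, \eqref{phi} and (a),
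\[
B_R\ge\sum_{i=1}^n\big(G-C_0\rho(s_i)^2\big)-\frac C{L^2}D_R+O(1).
\]
Average over $\vartheta_0\in\R/L\mathbb Z$. The area formula gives
\begin{equation}\label{lower}
B_R\ge\frac GL\Theta_R-\Big(\frac{C_0}L+\frac C{L^2}\Big)D_R+O(1).
\end{equation}
For small $\eta$ we have $K>C_0+C/L$. Comparing \eqref{upper} and \eqref{lower} shows that $D_R$ is bounded.

As $\rho$ is Lipschitz, it follows that $\rho(s)\ne r/2$ for large $s$. Suppose that $\rho(s)>r/2$ for large $s$. Then $|I_R|$ is bounded, and $B_R$ is bounded above by \eqref{upper}. This contradicts $B_R\ge\eta R+O(1)$. Hence $\rho(s)<r/2$ for large $s$, and the bound on $D_R$ gives $\rho(s)\to0$. By Lemma \ref{lem:comp}, shifts of $\sigma$ subconverge to an extremal of $f+\phi$ contained in the circle $\Gamma$. Being $C^2$ with unit speed, this extremal is closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
By \eqref{homeo} we may work with $f_0\in X$ instead of $y_d$.

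\textbf{Step 1}: \emph{Density.} Let $f\in X$ be smooth, and let $t_*<T$ satisfy $f(t_*)\ne0$. Let $h_\delta$ be the continuous function equal to $t_*$ for $|t-t_*|\le\delta$, equal to $t$ for $|t-t_*|\ge2\delta$, and affine in between. Then $f\circ h_\delta\to f$ in $X$ as $\delta\to0$. Apply Lemma \ref{lem:closing} to $f(t_*)$ with $\varepsilon<\delta$, and put
\[
\tilde f(t)=f(h_\delta(t))+\chi(t)\PP\phi,\qquad\chi(t)=(1-|t-t_*|/\tau)_+ .
\]
By \eqref{cost}, $\|\chi\PP\phi\|_X^2\le C\varepsilon$. Adding a smooth gradient changes neither $c$ nor $\NN$. Hence $\NN(\tilde f(t_*))$ is a smooth simple closed curve $\Gamma$.

Suppose in addition that $t_*$ maximizes $c(f(\cdot))$. For $|t-t_*|\ge\tau$ we have $c(\tilde f(t))\le c(f(t_*))<c(\tilde f(t_*))$. For $0<|t-t_*|<\tau$, convexity gives
\[
c(\tilde f(t))\le(1-\chi(t))\,c(f(t_*))+\chi(t)\,c(\tilde f(t_*))<c(\tilde f(t_*)).
\]
Thus $\KK(\tilde f)=\Gamma\times\{t_*\}$. Since smooth fields are dense in $X$, the fields with $\KK$ of this form make up a dense set $\mathcal D\subset X$.

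\textbf{Step 2}: \emph{Genericity.} Call a compact subset of $\Omega$ \emph{$m$-thin} if it is covered by finitely many open balls whose radii satisfy $\sum r_i^{1+1/m}<1/m$. Let $\mathcal G_m$ consist of those $f\in X\setminus\{0\}$ for which the spatial projection of $\KK(f)$ is $m$-thin and the temporal projection has diameter less than $1/m$. For rational $t\in[0,T)$, let $\mathcal G_{m,t}$ consist of those $f$ for which $f(t)\ne0$ and $\NN(f(t))$ is $m$-thin. These sets are open by upper semicontinuity and dense by Step 1. Let $\mathcal G$ correspond to their intersection; it is dense by Baire's theorem.

A set $\NN(f)$ that is $m$-thin for all $m$ has Hausdorff dimension at most one. It contains a unit-speed curve, so its dimension equals one. Thus $\KK(f_0)=\Lambda\times\{t_*\}$ for $y_d\in\mathcal G$, with $\Lambda$ of dimension one. Also, for each $m$, the times at which $f_0(t)\ne0$ and $\NN(f_0(t))$ is $m$-thin form an open dense set. The assertions about supports in (1) and (2) now follow from Theorem \ref{thm:loc}.

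\textbf{Step 3}: \emph{Existence of local solutions.} We only use that $t_*$ is the unique maximum point of $c(f_0(\cdot))$. For an open interval $I\ni t_*$ there is $\delta_I>0$ such that $c(f_0(t))\le\kappa_1^*-\delta_I$ outside $I$. Put $\mathfrak m(u)=\int_{[0,T]\setminus I}\|u(t)\|_1\,dt$. For $\|u\|\le1$, \eqref{flip} gives
\begin{align*}
\JJ(u)+\kappa_1^*j_1(u)-\JJ(0)&\ge\tfrac\gamma2\|u\|^2+\kappa_1^*j_1(u)-(f_0,u)-C\|u\|j_1(u)\\
&\ge\big(\tfrac\gamma2-C|I|^{1/2}\big)\|u\|^2+(\delta_I-C\|u\|)\,\mathfrak m(u).
\end{align*}
Choose $I$ short and then $R_0$ small, so that the right side is at least $\frac\gamma4\|u\|^2$ for $\|u\|\le R_0$. For $\kappa<\kappa_1^*$, a minimizer $u$ of $\JJ+\kappa j_1$ among admissible controls in this ball satisfies $\frac\gamma4\|u\|^2\le(\kappa_1^*-\kappa)j_1(u)$. Hence $\|u\|=O(\kappa_1^*-\kappa)$, and $u$ is a local solution when $\kappa$ is close to $\kappa_1^*$. It is nonzero by Lemma \ref{lem:thr}.

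\textbf{Step 4}: \emph{The limit measure.} Let $f_0\in\mathcal D$, and orient $\Gamma$ as an extremal, so that $\int_\Gamma f_0(t_*)=\kappa_1^*\ell(\Gamma)$. Any weak-$*$ limit of $u_n/j_1(u_n)$ is a vector measure of mass at most one. It is carried by $\Gamma\times\{t_*\}$ and is divergence-free in $x$. Testing with gradients of functions that vanish on $\Gamma$ shows that it is tangent to $\Gamma$. General gradients then show that it equals $\varphi\mapsto A\int_\Gamma\varphi(\cdot,t_*)$ for a constant $A$, with $|A|\ell(\Gamma)\le1$. By \eqref{gain}, $A\kappa_1^*\ell(\Gamma)\ge\kappa_1^*$. So $A=1/\ell(\Gamma)$, which is \eqref{loop}.
\end{proof}

\section{Stable loss of sparsity for $j_3$}

The term $j_3$ attaches a single amplitude $m(x)$ to the whole time history at $x$. If $F$ and $mF$ are both divergence-free, then $F(x,t)\cdot\nabla m(x)=0$ for all $t$. When the vectors $F(x,t)$, $0<t<T$, span $\R^3$ at every point, $m$ must be constant. We show that this rigidity is stable, uniformly up to the threshold.

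\begin{theorem}\label{thm:j3}
For every $\varepsilon\in(0,1)$ there is a nonempty open set $\mathcal O\subset\HH$ with the following property. For $y_d\in\mathcal O$ and every $\kappa\geq0$, problem $\Pb{3}$ has a unique global solution $\bar u_\kappa$. It vanishes for $\kappa\ge\kappa_3^*$. For every $\kappa\in[0,\kappa_3^*)$ it is continuous on $\overline Q$, and there is $\mu_\kappa>0$ such that
\[
(1-\varepsilon)\mu_\kappa\le\|\bar u_\kappa(x,\cdot)\|_{L^2(0,T)^3}\le(1+\varepsilon)\mu_\kappa\qquad\text{for all }x\in\Omega .
\]
Moreover, $C^{-1}(\kappa_3^*-\kappa)\le\mu_\kappa\le C(\kappa_3^*-\kappa)$ with $C$ independent of $\kappa$.
\end{theorem}

We first solve the problem with a frozen adjoint state. Let $Y=C([0,T];H^2(\Omega)^3)$ and
\[
\langle Z,Z'\rangle(x)=\int_0^TZ(x,t)\cdot Z'(x,t)\,dt .
\]
Since $H^2(\Omega)$ is an algebra, this is a bounded bilinear map $Y\times Y\to H^2(\Omega)$. For $N\in\mathbb N$, put $\xi_i(t)=\sqrt{2/T}\sin((N+i)\pi t/T)$, $1\le i\le6$, and
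\[
F=F_N=\frac1{\sqrt3}\sum_{j=1}^3\big(\xi_j(t)\cos x_j+\xi_{j+3}(t)\sin x_j\big)\mathbf e_{j+1}.
\]
Here $\mathbf e_j$ is the standard basis, and the index $j+1$ is taken modulo $3$. The $\xi_i$ are orthonormal, so $\langle F,F\rangle\equiv1$. Furthermore, $F_N\in X$, the sequence $(F_N)$ is bounded in $Y$, and $F_N\rightharpoonup0$ in $\HH$.

\begin{lemma}\label{lem:ift}
For $\varepsilon\in(0,1)$ there are $\rho_0,C>0$, independent of $N$, with the following property. Let $\delta>0$, $\kappa\ge0$, $f\in X$ and $\|f/\delta-F\|_Y<\rho_0$. Then the minimizer of $E_{f,\kappa}$ on $\HH$, with $k=3$, is either zero or of the form $\mu\,m(x)Z(x,t)$, where $0<\mu\le2\delta/\gamma$, $m\in H^2(\Omega)$, and
\[
|m-1|\le\varepsilon,\qquad\langle Z,Z\rangle\equiv1,\qquad\|Z\|_Y\le C,\qquad f=\PP[(\kappa+\gamma\mu m)Z].
\]
\end{lemma}

\begin{proof}
By homogeneity we may take $\delta=1$. Write $\overline m$ for the mean of $m$. For $\theta\in[0,1]$ define a map of $Y\times H^2(\Omega)\times\R$ into itself by
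\[
\Psi_\theta(Z,m,A)=\Big(\PP\big[A(1-\theta+\theta m)Z\big]+(I-\PP)[mZ],\ \tfrac12\langle Z,Z\rangle,\ \overline m\Big).
\]
Then $\Psi_\theta(F,1,1)=(F,\frac12,1)$. The linearized equation at $(F,1,1)$, with right side $(h_1,h_2,h_3)$, is
\begin{gather*}
\dot Z+\dot AF+\theta\dot mF+(1-\theta)(I-\PP)[\dot mF]=h_1,\\
\langle F,\dot Z\rangle=h_2,\qquad\overline{\dot m}=h_3 .
\end{gather*}
Eliminating $\dot Z$ leaves
\begin{equation}\label{scalar}
\dot A+\theta\dot m+(1-\theta)\mathcal T\dot m=\langle F,h_1\rangle-h_2,\qquad\overline{\dot m}=h_3,
\end{equation}
where $\mathcal Tm=\langle F,(I-\PP)[mF]\rangle$. Let $R_j$ be the Fourier multiplier with symbol $n_j^2/|n|^2$, $n\in\mathbb Z^3$, where $0/0=0$. Orthonormality of the $\xi_i$ gives
\[
\mathcal Tm=\frac13\sum_{j=1}^3\big(\cos x_j\,R_{j+1}(m\cos x_j)+\sin x_j\,R_{j+1}(m\sin x_j)\big).
\]
So $\mathcal T$ is itself a Fourier multiplier. Its symbol vanishes at $n=0$, and for $n\ne0$ it equals
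\[
\frac16\sum_{j=1}^3\sum_\pm\frac{n_{j+1}^2}{|n\pm\mathbf e_j|^2}\ge\frac{|n|^2}{3(|n|+1)^2}\ge\frac1{12}.
\]
Hence \eqref{scalar} is uniquely solvable, and the inverse of $D\Psi_\theta(F,1,1)$ is bounded uniformly in $\theta$ and $N$. The second derivatives of the polynomial map $\Psi_\theta$ are uniformly bounded near $(F,1,1)$. By the contraction principle, if $\rho_0$ is small, the equation
\[
\Psi_\theta(Z,m,A)=(f,\tfrac12,1)
\]
has a solution $(Z_\theta,m_\theta,A_\theta)$ within distance $C\rho_0$ of $(F,1,1)$, continuous in $\theta\in[0,1]$. We choose $\rho_0$ so that $|m_\theta-1|\le\varepsilon$ and $1/2\le A_\theta\le2$.

Since $\PP f=f$, the field $m_\theta Z_\theta$ is divergence-free. Put $\kappa(\theta)=(1-\theta)A_\theta$ and $v_\theta=\gamma^{-1}\theta A_\theta m_\theta Z_\theta$. Then
\[
\PP[\gamma v_\theta+\kappa(\theta)Z_\theta]=f,\qquad Z_\theta\in\partial j_3(v_\theta).
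\]
Thus $v_\theta$ minimizes $E_{f,\kappa(\theta)}$ on $\HH$. The case $\theta=0$ shows that $c_3(f)\le A_0$, so the minimizer is zero for $\kappa\ge A_0$. Every $\kappa\in[0,A_0)$ equals $\kappa(\theta)$ for some $\theta\in(0,1]$, and then $\mu=\theta A_\theta/\gamma$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:j3}]
Let $g_N\in\HH$ solve $S'(0)^*g_N=F_N$. For $N$ and $\delta$ to be chosen, put
\[
\mathcal O=\{y_d\in\HH:\|y_d-S(0)-\delta g_N\|<\delta^2\}.
\]
Below, the constants in $O(\cdot)$ may depend on $N$, but not on $\delta$, $\kappa$ or $y_d\in\mathcal O$. We have $\|g\|=O(\delta)$ and $\|f_0-\delta F\|_X=O(\delta^2)$. For small $\delta$ we have $g\neq0$, Theorem \ref{thm:small} applies, and $u=\bar u_\kappa$ satisfies $\|u\|=O(\delta)$.

For $\|v\|=O(\delta)$, expanding the square and using \eqref{taylor} gives
\[
\JJ(v)+\kappa j_3(v)=\JJ(0)+E_{\delta F,\kappa}(v)+\tfrac12\|S(v)-S(0)\|^2+O(\delta^3).
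\]
Since $\langle F,F\rangle\equiv1$, the minimizer of $E_{\delta F,\kappa}$ on $\HH$ is $\hat v=\gamma^{-1}(\delta-\kappa)_+F$. It is admissible for small $\delta$. Comparing $u$ with $\hat v$, we obtain
\[
\|S(u)-S(0)\|\le\|S(\hat v)-S(0)\|+O(\delta^{3/2})\le\frac\delta\gamma\|S'(0)F_N\|+O(\delta^{3/2}).
\]
By \eqref{flip} and the embedding $X\hookrightarrow Y$,
\[
\|f_u/\delta-F_N\|_Y\le\frac C\gamma\|S'(0)F_N\|+O(\delta^{1/2}),
\]
with $C$ independent of $N$. The operator $S'(0)$ is compact and $F_N\rightharpoonup0$. We can therefore fix first $N$ and then $\delta$ so that the right side is less than $\rho_0$.

Now apply Lemma \ref{lem:ift} to $f=f_u$. The minimizer of $E_{f_u,\kappa}$ on $\HH$ is bounded pointwise by $C\delta/\gamma$. For $\delta$ small it is admissible, and so it equals $u$. If $\kappa<\kappa_3^*$, then $u\ne0$, and hence $u=\mu_\kappa mZ$. This gives continuity and the pointwise bounds.

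The upper bound on $\mu_\kappa$ follows from $\|u\|\le C(\kappa_3^*-\kappa)$, which is part of Theorem \ref{thm:small}. For the lower bound, use \eqref{flip} and $f_u=\PP[(\kappa+\gamma\mu_\kappa m)Z]$:
\[
\kappa_3^*=c_3(f_0)\le c_3(f_u)+C\|u\|\le\kappa+2\gamma\mu_\kappa+C\mu_\kappa .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:free}
The loss of sparsity is caused by the divergence constraint. For $(\mathbf P_3)$, a stationary control vanishes at $x$ exactly when $\|f_{\PP u}(x,\cdot)\|_{L^2(0,T)^3}\le\kappa$. Section 3 applies unchanged, with the threshold $\max_x\|f_0(x,\cdot)\|_{L^2(0,T)^3}$. By Mazur's theorem, this continuous convex function of $f_0$ is G\^ateaux differentiable on a dense $G_\delta$ subset of the separable space $X$. Distinct maximum points give distinct subgradients. So for a generic target there is a single maximum point $x_*$, and the spatial supports of a vanishing sequence shrink to $x_*$.

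These controls are not divergence-free for large $n$. Indeed, a divergence-free field supported in a small ball has zero mean. This would give
\[
(f_{u_n},u_n)=\big(f_{u_n}-f_{u_n}(x_*,\cdot),u_n\big)=o(j_3(u_n)),
\]
contrary to \eqref{gain}.
\end{remark}

\begin{remark}
For a generic target in $\mathcal O$, all three behaviors occur for the unique global solutions as $\kappa$ increases to the respective threshold. The spatial support shrinks to a point for $(\mathbf P_3)$, collapses onto a one-dimensional set for $\Pb{1}$, and remains all of $\Omega$ for $\Pb{3}$.
\end{remark}

\end{document}
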